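# Adaptive Robust Confidence Sets in General Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize confidence sets that adapt to an unknown proportion of Huber contamination in arbitrary statistical models. Any estimator of the clean distribution, robust or not, can be converted into a single confidence set that matches a two-point lower bound at every parameter, at every contamination level and for every loss. The only price is that $1/n$ is replaced by an explicit function $\delta_n$ of the estimator's risk. No entropy, compactness or smoothness condition is needed. For every polynomial risk, we show that $\delta_n$ cannot be improved in general, even in its logarithmic factors. Applications include a geometric criterion for adaptation in exponential families and sharp constants for linear regression. We also show that heavy tails and an unknown noise distribution, both of which prevent adaptation in one dimension, stop doing so as the dimension grows.

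## 1 Introduction

Let $X_1,\dots,X_n$ be drawn independently from $(1-\epsilon)N(\theta,1)+\epsilon Q$, with $Q$ arbitrary. If $\epsilon$ is known, the shortest confidence interval for $\theta$ has length of order $n^{-1/2}+\epsilon$. If only a constant bound $\epsilon\le\epsilon_{\max}$ is known, Luo and Gao (2026) proved that the order becomes
$$\frac1{\sqrt{\log n}}+\frac1{\sqrt{\log(1/\epsilon)}}.$$
They also found that this answer is sensitive to the model. No shrinking interval exists for Laplace noise, for $t$ noise, or for Gaussian noise of unknown variance. Later solutions for other models have each required a construction of their own.

We study the problem for an arbitrary family $\{P_\theta:\theta\in\Theta\}$ under the contamination model of Huber (1964),
$$X_1,\dots,X_n\overset{iid}\sim P_{\epsilon,\theta,Q}=(1-\epsilon)P_\theta+\epsilon Q.\tag{1}$$
For small $\epsilon$, the answer is roughly the following rule. When the truth is $\theta_0$, a value $\theta$ can be excluded exactly when
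$$P_\theta\Big(\frac{dP_\theta}{dP_{\theta_0}}>\frac1{1-\epsilon_{\max}}\Big)\gg\epsilon+\frac1n.\tag{2}$$
Necessity follows from a two-point argument. The difficulty is to exclude all such $\theta$ together, without knowing $\theta_0$ or $\epsilon$. Estimating the data distribution does not settle this, because the values to be excluded may lie far from $\theta_0$, and the model need not admit a finite net.

Our main result, Theorem 2, needs only an estimator that works on clean data. It attains the rule (2) with $1/n$ replaced by a quantity $\delta_n$ determined by the estimator's *cumulative* risk. If the squared Hellinger risk is $D/n$, then $\delta_n\asymp(D/n)\log^2(n/D)$. Theorem 3 shows that no general construction can do better.

Finding optimal confidence sets is thereby reduced to computing likelihood ratio tails. Table 1 lists some consequences.

| Model | Optimal radius |
|---|---|
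| Linear regression, known noise variance | $1/\lambda$ |
| Linear regression, unknown noise variance | $1/\sqrt\lambda$ |
| Location of a $t$ distribution in $\mathbb R^d$ | $1/\lambda+1/d$ |
| One of $d$ Gaussian means, common noise law unknown | $1/\sqrt\lambda+1/\sqrt{\log d}$ |

*Table 1: Orders of the optimal radius, with $\lambda=\log\frac1{\epsilon+1/n}$. Conditions are given in Section 5.*

### 1.1 Related Work

*Adaptive Robust Inference.* Luo and Gao (2026) treat univariate location families, and they introduce the testing problem with two unequal contamination levels on which we build. Cho et al. (2025) solve the binomial and Poisson models under a local criterion, which we adapt. Diakonikolas et al. (2026) solve the model $N(\theta,I_d)$ and prove a statistical query lower bound. Other contamination mechanisms, which are outside our scope, are studied by Xie et al. (2025), Wang et al. (2026) and Ma et al. (2026).

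*General Theory.* Two-point moduli go back to Donoho and Liu (1991). Cai and Low (2004) use a modulus between two classes for adaptive intervals. Identification under (1) is studied by Horowitz and Manski (1995). Chen et al. (2016) give a general theory of estimation under (1), based on metric entropy. Our tests combine the least favorable pair of Huber (1965) with the bounded statistic of Baraud and Birgé (2018), in a tournament of the kind used by Le Cam (1973) and Birgé (1983).

*Reductions to Clean Data.* Ben-David et al. (2023) make a learner robust by running it on all subsamples; see also the compression schemes of Ashtiani et al. (2020). In our problem, that device gives $\sqrt{D/n}$ in place of $(D/n)\log^2(n/D)$. We instead simulate clean samples at a cost measured by relative entropy, a principle taken from Harsha et al. (2010) and Chatterjee and Diaconis (2018). A link between cumulative risk and entropy appears in Yang and Barron (1999).

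### 1.2 Paper Organization

Section 2 defines the problem, and Section 3 states the main results. Section 4 constructs the confidence set. Section 5 contains the applications, and Section 6 discusses computation. The proofs are in the appendices.

### 1.3 Notation

We write $Pf=\int f\,dP$ and $h^2(P,P')=\frac12\int(\sqrt{dP}-\sqrt{dP'})^2$. Recall that $h^2$ is jointly convex and subadditive over products, and that $h^2\le\mathsf{TV}\le\sqrt2h$. Distances to sets and between sets are infima. Lowercase letters denote densities with respect to a measure dominating the finitely many distributions at hand. Throughout,
$$a=1-\epsilon_{\max},\qquad b=\log(1/a),\qquad\varphi(x)=x\log(e/x).$$
Constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $\alpha$, $\epsilon_{\max}$ and any fixed shape parameter. For sequences, $x_n\sim y_n$ means $x_n/y_n\to1$.

## 2 Problem Setting

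The sample space $\mathcal X$ is standard Borel, and $\epsilon_{\max}\in(0,1)$. A possibly randomized set $\widehat{\rm CS}\subset\Theta$ is an *adaptive robust confidence set* (ARCS) if
$$\inf_{\epsilon\le\epsilon_{\max}}\inf_{\theta,Q}P_{\epsilon,\theta,Q}\big(\theta\in\widehat{\rm CS}\big)\ge1-\alpha.$$
Given any loss $\ell\ge0$, the optimal radius at $(\theta_0,\epsilon)$ is
$$r_\alpha(\theta_0,\epsilon)=\inf\Big\{r:\ \text{some ARCS has }\sup_QP_{\epsilon,\theta_0,Q}\Big(\sup_{\theta\in\widehat{\rm CS}}\ell(\theta_0,\theta)>r\Big)\le\alpha\Big\},$$
with outer probability where needed. For a pseudometric $\ell$, radius and diameter agree within a factor of two whenever $\theta_0$ is covered. Nuisance parameters are handled by letting $\ell$ ignore them. The competing ARCS may be tailored to $\theta_0$, $\epsilon$ and $\ell$.

Let $\mathcal H(P,\epsilon)=\{(1-\epsilon)P+\epsilon Q:Q\}$. This is the set of distributions $R$ with $R\ge(1-\epsilon)P$. Define
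$$\Delta_\epsilon(P_0,P)=h^2\big(\mathcal H(P_0,\epsilon),\ \mathcal H(P,\epsilon_{\max})\big),$$
together with the corresponding ball and modulus
$$B_\epsilon(\theta_0,s)=\{\theta:\Delta_\epsilon(P_{\theta_0},P_\theta)\le s\},\qquad\omega_\epsilon(\theta_0,s)=\sup_{\theta\in B_\epsilon(\theta_0,s)}\ell(\theta_0,\theta).$$

A nonincreasing sequence $\eta_m\in[1/m,1]$ is a *learning curve* for the model if there are measurable estimators $\widehat P_m$, based on $m$ clean observations, with
$$\sup_\theta\mathbb E_\theta\,h^2(\widehat P_m,P_\theta)\le\eta_m.$$
The estimators need not take values in the model. Set
$$E_m=\sum_{k=1}^m\varphi(\eta_k),\qquad\delta_n=\min_{1\le m\le n}\Big\{\eta_m+\frac{E_m}n\Big\}.\tag{3}$$
Then $\delta_n\to0$ whenever $\eta_m\to0$.

Consider $\eta_m=1\wedge(D/m)^\gamma$ with $D\ge1$. For $m\ge D$, the sum $E_m$ has order $D\log^2(em/D)$ if $\gamma=1$, and order $m\eta_m\log(em/D)$ if $\gamma<1$. Hence, for $n\ge2D$,
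$$\delta_n\asymp\begin{cases}\frac Dn\log^2\frac nD,&\gamma=1,\\[2pt]\big(\frac Dn\log\frac nD\big)^\gamma,&0<\gamma<1.\end{cases}\tag{4}$$

## 3 Adaptation Cost in General Models

### 3.1 A Lower Bound of Optimal Radius

**Theorem 1.** *Let $\alpha\in(0,1/4)$ and $\theta\in B_\epsilon(\theta_0,1/(9n))$. There is a $Q$ such that every ARCS satisfies*
$$P_{\epsilon,\theta_0,Q}\big(\theta\in\widehat{\rm CS}\big)\ge\tfrac12-\alpha>\alpha.$$

### 3.2 A Universal Adaptive Confidence Set

**Theorem 2.** *Let $\alpha\in(0,1)$. There is a constant $C$, depending only on $\alpha$ and $\epsilon_{\max}$, such that the following holds for every model, every learning curve and every $n$. For all $\theta_0$, all $\epsilon\in[0,\epsilon_{\max}]$ and all $Q$, the set defined in (7) satisfies both*
$$\begin{aligned}\text{(coverage)}&\quad\theta_0\in\widehat{\rm CS},\\ \text{(size)}&\quad\widehat{\rm CS}\subset B_\epsilon(\theta_0,C\delta_n),\end{aligned}$$
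*with $P_{\epsilon,\theta_0,Q}$-probability at least $1-\alpha$.*

For $\alpha<1/4$, the two theorems give
$$\omega_\epsilon\Big(\theta_0,\frac1{9n}\Big)\ \le\ r_\alpha(\theta_0,\epsilon)\ \le\ \omega_\epsilon(\theta_0,C\delta_n).\tag{5}$$
One set attains the upper bound for all $\theta_0$, $\epsilon$ and $\ell$. The two sides have the same contamination levels, and no constant multiplies the modulus. This is why (5) can deliver exact asymptotic constants. The result also allows $\epsilon_{\max}\ge1/2$.

### 3.3 Optimality of $\delta_n$

One might expect the risk $\eta_n$ to suffice in place of $\delta_n$. The next theorem shows that all of (4) is needed.

**Theorem 3.** *Let $\alpha\in(0,1/4)$ and $\gamma\in(0,1]$. For all $D\ge1$ and $n\ge2D$, there is a finite model with learning curve $1\wedge C(D/m)^\gamma$, and a parameter $\theta_0$, such that every ARCS satisfies*
$$P_{\theta_0}\big(\widehat{\rm CS}\not\subset B_0(\theta_0,c\delta_n)\big)\ge\tfrac12-\alpha,$$
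*where $\delta_n$ has the order given in (4).*

Thus the gap in (5) cannot be narrowed using the learning curve alone. A particular model may admit a better bound, and Theorem 2 is uninformative for a model that cannot be learned uniformly.

## 4 List Decoding and Robust Testing

We use part of the data to build a short list containing an approximation of $P_{\theta_0}$. The remaining data are used to prune the list.

### 4.1 List Decoding from a Clean Estimator

Suppose $\widetilde P$ is within squared Hellinger distance $\eta\in(0,1]$ of the clean distribution. A clean sample can then be simulated mostly from $\widetilde P$, with only a fraction of order $\eta$ copied from the data. Guessing such a sample is much cheaper than guessing which observations are outliers.

Fix $m$, and put $\kappa=a/4$ and $N=\lceil32m/\kappa\rceil$. A *script* is a sequence of $N$ instructions, each of which is "copy", "skip", or a point of $\mathcal X$. When the script is run on a block $X_1,\dots,X_N$, instruction $i$ writes $X_i$, nothing, or that point, respectively. The output is $\widehat P_m$ applied to the first $m$ points written, or $\widetilde P$ if fewer than $m$ are written.

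Let $\Lambda$ be the law of an instruction that is "copy" with probability $\kappa\eta$, a draw from $\widetilde P$ with probability $\kappa$, and "skip" otherwise. A *refinement step* draws $M$ independent scripts from $\Lambda^{\otimes N}$ and runs them all on the same block, where
$$M=\lceil4e^{8K}\rceil,\qquad K=N\kappa\eta\Big(53+8\log\frac1{\kappa\eta}\Big)\lesssim m\varphi(\eta).$$

**Lemma 1.** *Suppose $h^2(\widetilde P,P_\theta)\le\eta$ and the block is i.i.d. from some $R\in\mathcal H(P_\theta,\epsilon_{\max})$. With probability at least $1/4$, one of the $M$ outputs $P'$ satisfies $h^2(P',P_\theta)\le16\eta_m$.*

Iterating over $m=2,4,8,\dots$ adds up the exponents $K$. This is the source of the cumulative risk in (3).

**Proposition 1.** *There is a constant $C_1$ with the following property. For every $m\ge1$, one can compute from at most $C_1m$ observations a list $\mathcal L$ with $\log|\mathcal L|\le C_1E_m$. Under any $R\in\mathcal H(P_\theta,\epsilon_{\max})$, with probability at least $1-\alpha/2$, some $P^*\in\mathcal L$ satisfies $h^2(P^*,P_\theta)\le16\eta_m$.*

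### 4.2 A Robust Testing Problem

We next test $\mathcal H(P,\epsilon_{\max})$ against $\mathcal H(P_0,\epsilon)$. The list is only approximately correct, so the test must also tolerate Hellinger perturbations.

**Lemma 2.** *For all $P_0$, $P$ and $\epsilon\le\epsilon_{\max}$, there is a function $\psi=\psi_{P_0,P,\epsilon}:\mathcal X\to[-1,1]$ such that every distribution $R$ satisfies*
$$\begin{aligned}\log Re^{\psi/4}&\le-\tfrac18\Delta_\epsilon(P_0,P)+5h^2\big(R,\mathcal H(P_0,\epsilon)\big),\\ \log Re^{-\psi/4}&\le-\tfrac18\Delta_\epsilon(P_0,P)+5h^2\big(R,\mathcal H(P,\epsilon_{\max})\big).\end{aligned}$$

### 4.3 ARCS via Robust Testing

Let $m_*$ attain the minimum in (3), and set $m=m_*\wedge\lfloor n/(2C_1)\rfloor$. If $m=0$, return $\Theta$. Otherwise, build $\mathcal L$ from the first $\lfloor n/2\rfloor$ observations, and put
$$\mathcal G=\Big\{\frac{i\epsilon_{\max}}m:0\le i\le m\Big\},\qquad t=320n\eta_m+4\log\frac{4(m+1)|\mathcal L|}\alpha.\tag{6}$$
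A candidate $P\in\mathcal L$ *survives* if
$$\sum_{i>n/2}\psi_{P_0,P,\epsilon'}(X_i)>-t\quad\text{for all }P_0\in\mathcal L\text{ and }\epsilon'\in\mathcal G.$$
The confidence set is
$$\widehat{\rm CS}=\big\{\theta:h^2(P_\theta,P)\le16\eta_m\text{ for some surviving }P\big\}.\tag{7}$$

The randomization can be removed. By Markov's inequality, the set of $\theta$ whose conditional probability of inclusion given the data exceeds $1/2$ satisfies Theorem 2 with $2\alpha$ in place of $\alpha$.

## 5 Applications

Fix $\alpha\in(0,1/4)$ and write $\lambda=\log\frac1{\epsilon+1/n}$. In the corollaries, $\epsilon+1/n$ is sufficiently small.

### 5.1 Simplifying the Modulus

Let $L_\theta=\log(p_\theta/p_{\theta_0})$, with the value $+\infty$ allowed, and let $\pi_\theta(x)=P_\theta(L_\theta>x)$. The same tail function is used to measure privacy loss (Dwork and Roth, 2014). The following lemma makes the rule (2) precise.

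**Lemma 3.** *(i) If $\pi_\theta(b+\log(1-\epsilon))\le\epsilon+s$, or if $aP_\theta\le P_{\theta_0}$, then $\theta\in B_\epsilon(\theta_0,s)$.*

*(ii) If $\theta\in B_\epsilon(\theta_0,s)$, then for every event $S$ and every $\zeta\in(0,1]$,*
$$\sqrt{aP_\theta(S)}\le\sqrt{P_{\theta_0}(S)}+\sqrt{3(\epsilon+s)},\qquad\pi_\theta(b+\zeta)\le\frac{27(\epsilon+s)}{a\zeta^2}.\tag{8}$$

For example, take $N(\theta,I_d)$ and $\rho=\|\theta-\theta_0\|$. Under $P_\theta$, the variable $L_\theta$ has law $N(\rho^2/2,\rho^2)$. So for small $\epsilon+s$, (8) gives
$$\rho\lesssim\Big(\log\frac1{\epsilon+s}\Big)^{-1/2}\quad\text{on }B_\epsilon(\theta_0,s).\tag{9}$$
With $\eta_m=1\wedge(d/m)$, this recovers the Gaussian upper bounds of Luo and Gao (2026) and Diakonikolas et al. (2026).

### 5.2 Regular Models and Exponential Families

Every regular model pays for adaptation. Not even the rate $n^{-1/2}+\sqrt\epsilon$ is attainable.

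**Corollary 1.** *Let $\Theta\subset\mathbb R$ be open, let $\ell=|\theta-\theta_0|$, and suppose the model is differentiable in quadratic mean at $\theta_0$. Then $r_\alpha(\theta_0,\epsilon)/(n^{-1/2}+\sqrt\epsilon)\to\infty$ as $\epsilon+1/n\to0$.*

For exponential families, convex geometry decides whether the radius shrinks at all.

**Corollary 2.** *Let $p_\theta\propto\exp(\theta^\top T)$, where $\Theta$ is a compact neighborhood of $\theta_0$ in the interior of the natural parameter space. Let $\mathcal K$ be the closed convex hull of the support of $T$, and let $\ell=|u^\top(\theta-\theta_0)|$. Then $r_\alpha(\theta_0,\epsilon)\to0$ as $\epsilon+1/n\to0$ if and only if $\mathcal K+\mathbb Ru=\mathcal K$.*

For a Gaussian with known variance, $\mathcal K=\mathbb R$. With unknown variance, $\mathcal K$ is the region above a parabola, which contains no line. This explains the contrast found by Luo and Gao (2026).

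### 5.3 Linear Regression

In regression, an unknown variance slows adaptation but does not prevent it.

**Corollary 3.** *Let $X\sim N(0,I_d)$ and $Y\mid X\sim N(X^\top\beta,\sigma^2)$, with contamination acting on the pair $(X,Y)$. Take $\ell=\|\beta-\beta_0\|/\sigma_0$. If $\epsilon+1/n\to0$ and $d=n^{o(1)}$, then*
$$r_\alpha\sim\frac b\lambda\quad\text{for known }\sigma,\qquad r_\alpha\sim\sqrt{\frac{A_*}\lambda}\quad\text{for unknown }\sigma,$$
*where $A_*=\max_{a\le v\le1}(1-v^2)\log(v/a)$. If both $\sigma$ and the covariance of $X$ are unknown, then $r_\alpha\gtrsim1$.*

### 5.4 Heavy Tails

**Corollary 4.** *Let $p_\theta(x)\propto(\nu+\|x-\theta\|^2)^{-(d+\nu)/2}$ on $\mathbb R^d$, with $\nu>0$ fixed and $d\le\sqrt n$. For $\ell=\|\theta-\theta_0\|$,*
$$r_\alpha(\theta_0,\epsilon)\asymp\frac1d+\frac1{\log n}+\frac1{\log(1/\epsilon)}.$$

At $d=1$, this is the known impossibility result. For $d\ge\lambda$, it is the square of the Gaussian rate. The univariate ordering, in which lighter tails adapt better, is therefore reversed.

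### 5.5 Unknown Noise Distribution

**Corollary 5.** *Let $P_{\theta,F}=\bigotimes_{j=1}^dF(\cdot-\theta_j)$, where $\theta\in\mathbb R^d$ and $F$ ranges over all distributions with a log-concave density symmetric about zero. Let $\ell$ be the absolute error in $\theta_1$. Suppose the true $F_0$ has density proportional to $e^{-|x|^\beta}$, with $\beta\ge1$ fixed. For all sufficiently large $d$,*
$$r_\alpha\asymp\Big(\frac1{\log n}+\frac1{\log(1/\epsilon)}+\frac1{\log d}\Big)^{\frac{\beta-1}\beta}.$$

Without the last term, this is the rate of Luo and Gao (2026) for known $F_0$. Once $\log d\gtrsim\lambda$, neither the scale nor the shape of the noise needs to be known. The estimator supplied to Theorem 2 here is the ordinary log-concave maximum likelihood estimator, which is not robust.

## 6 Computation

The construction (7) is not computationally efficient. A simpler set is available for Vapnik–Chervonenkis (VC) classes, if one accepts a coarser resolution. Suppose the sets $\{ap_\theta>p_{\theta'}\}$ form a suitably measurable class of VC dimension $V$. Given any estimator $\widehat\theta$ and the empirical measure $P_n$, put $S_\theta=\{ap_\theta>p_{\widehat\theta}\}$ and
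$$\widehat{\rm CS}{}'=\{\theta:aP_\theta(S_\theta)\le P_n(S_\theta)+v_n\},\qquad v_n=C\sqrt{V/n}.$$

**Proposition 2.** *With $P_{\epsilon,\theta_0,Q}$-probability at least $1-\alpha$,*
$$\theta_0\in\widehat{\rm CS}{}'\subset B_0\big(\theta_0,\ \epsilon+2v_n+2\mathsf{TV}(P_{\widehat\theta},P_{\theta_0})\big).$$

For $N(\theta,I_d)$, polynomial-time estimators attain error $O(\sqrt{d/n}+\epsilon\sqrt{\log(1/\epsilon)})$ without knowing $\epsilon$ (Dalalyan and Minasyan, 2022). By (9), the resulting set has diameter of the optimal order. Since $S_\theta$ is a halfspace, membership can be decided in $O(nd)$ operations.

This is consistent with the statistical query lower bound of Diakonikolas et al. (2026), because each membership test makes a new query. Their barrier applies to producing a set whose diameter can be read off, and it does not extend to deciding membership.

## A Proofs in Section 3

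### A.1 Proof of Theorem 1

Choose $R_0\in\mathcal H(P_{\theta_0},\epsilon)$ and $R\in\mathcal H(P_\theta,\epsilon_{\max})$ with $h^2(R_0,R)\le1/(8n)$. Then
$$\mathsf{TV}(R_0^{\otimes n},R^{\otimes n})\le\sqrt{2nh^2(R_0,R)}\le\tfrac12.$$
The event $\{\theta\in\widehat{\rm CS}\}$ has probability at least $1-\alpha$ under $R$, and hence at least $1/2-\alpha$ under $R_0$. ∎

### A.2 Proof of Theorem 2

If $m=0$, then $\delta_n\ge1/n>1/(2C_1)$, so $B_\epsilon(\theta_0,C\delta_n)=\Theta$ for large $C$. Assume $m\ge1$.

**Step 1: the threshold.** If $m<m_*$, then $m\ge n/(4C_1)$, and so $\eta_m\le E_m/m\le4C_1E_{m_*}/n$. In all cases, therefore, $\eta_m+E_m/n\lesssim\delta_n$. Since $\varphi$ increases on $(0,1]$ and $\eta_k\ge1/k$,
$$E_m\ge\sum_{k\le m}\frac{\log(ek)}k\gtrsim\log^2(em).\tag{10}$$
By (6) and Proposition 1, it follows that $t/n\lesssim\delta_n$.

**Step 2: coverage.** Let $R=P_{\epsilon,\theta_0,Q}$. Condition on a list containing some $P^*$ with $h^2(P^*,P_{\theta_0})\le16\eta_m$. Such a list occurs with probability at least $1-\alpha/2$.

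Let $\epsilon'$ be the smallest point of $\mathcal G$ with $\epsilon'\ge\epsilon$. The distribution $(1-\epsilon)P^*+\epsilon Q$ lies in $\mathcal H(P^*,\epsilon')\subset\mathcal H(P^*,\epsilon_{\max})$. By convexity, $R$ is within squared Hellinger distance $16\eta_m$ of both sets.

By Markov's inequality and the second bound in Lemma 2, any given comparison eliminates $P^*$ with probability at most
$$q=\exp(-t/4+80n\eta_m)=\frac\alpha{4(m+1)|\mathcal L|}.$$
Thus $P^*$ survives except with probability $\alpha/4$, and in that case $\theta_0\in\widehat{\rm CS}$.

**Step 3: size.** Consider $P\in\mathcal L$ with $\Delta_{\epsilon'}(P^*,P)\ge8t/n$. The tests use at least $n/2$ observations. By the first bound in Lemma 2, $P$ passes its comparison with $(P^*,\epsilon')$ with probability at most
$$\exp\big(t/4-n\Delta_{\epsilon'}(P^*,P)/16+80n\eta_m\big)\le q.$$
So, except with probability $\alpha/4$, every survivor has $\Delta_{\epsilon'}(P^*,P)<8t/n$.

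Let $\theta\in\widehat{\rm CS}$, and let $P$ be a survivor as in (7). Replacing $P$ by $P_\theta$, or $P^*$ by $P_{\theta_0}$, moves each contaminated mixture by at most $4\sqrt{\eta_m}$ in $h$. Replacing $\epsilon'$ by $\epsilon$ moves it by at most $1/m\le\eta_m$ in total variation, and hence by at most $\sqrt{\eta_m}$ in $h$. Therefore
$$\sqrt{\Delta_\epsilon(P_{\theta_0},P_\theta)}\le\sqrt{8t/n}+9\sqrt{\eta_m}\lesssim\sqrt{\delta_n}.$$
The three failure probabilities sum to at most $\alpha$. ∎

### A.3 Proof of Theorem 3

**Step 1: the model.** Put $t_k=\lceil D4^{k(1/\gamma-1)}\rceil$ and $N_k=2^{kt_k}$. Let $J\ge1$ be the smallest integer with
$$n4^{-J}\le\sum_{k\le J}\log N_k,$$
and set $\tau=2^{-J}$. The right side has order $DJ^2$ if $\gamma=1$, and order $DJ4^{J(1/\gamma-1)}$ otherwise. Hence $\tau^2$ has the order displayed in (4).

Let $\Theta_1=\prod_{k\le J}\{1,\dots,N_k\}$ and $c_0=\frac12\min(a,1-a)$. Under $P_0$, an observation has the following independent components:

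- a label $V\in\{0,1,\dots,J,*\}$, with $P_0(V=k)=c_02^{-k}$ for $1\le k\le J$ and $P_0(V=0)=a-c_0\sum_{k=1}^J4^{-k}$;
- variables $Y_{k,i}\sim{\rm Bernoulli}(2^{-k})$, for $1\le k\le J$ and $1\le i\le N_k$;
- uniform signs $Z_\theta$, for $\theta\in\Theta_1$.

The remaining label has probability $P_0(V=*)\ge(1-a)/2$. For $\theta\in\Theta_1$, the event
$$A_\theta=\{V=0\}\cup\bigcup_{k=1}^J\{V=k,\ Y_{k,\theta_k}=1\}$$
has $P_0(A_\theta)=a$. Define $dP_\theta=a^{-1}\mathbf 1_{A_\theta}(1+\tau Z_\theta)\,dP_0$. The model consists of these distributions and $P_{\theta_0}=P_0$.

**Step 2: the learning curve.** If some observation has $V=*$, output $P_0$. Otherwise output $P_{\widehat\theta}$, where $\widehat\theta_k$ is an index $i$ such that $Y_{k,i}=1$ in every observation with $V=k$. If there is no such index, choose it arbitrarily. Under $P_0$, the risk is at most $e^{-m(1-a)/2}\lesssim1/m$.

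Under $P_\theta$, the label $k$ has probability $w_k=c_04^{-k}/a$, and $Z$ is independent of $(V,Y)$. Since $\tau^2\lesssim w_k$ for all $k\le J$,
$$h^2(P_\theta,P_{\theta'})\lesssim\tau^2\mathbf 1\{\theta\ne\theta'\}+\sum_kw_k\mathbf 1\{\theta_k\ne\theta'_k\}\lesssim\sum_kw_k\mathbf 1\{\theta_k\ne\theta'_k\}.$$
Suppose $mw_k\ge4t_k$. By Chernoff's bound, label $k$ occurs $T\ge mw_k/2$ times, except with probability $e^{-mw_k/8}$. Given such a $T$, some wrong index is consistent with the data with probability at most $N_k2^{-kT}\le2^{-T/2}\le e^{-mw_k/8}$. The risk is therefore at most a constant times
$$\sum_{k:\,mw_k<4t_k}w_k+\sum_kw_ke^{-mw_k/8}\lesssim(D/m)^\gamma+\frac1m\lesssim(D/m)^\gamma.$$
Here we used that the $w_k$ are geometric, and that $mw_k<4t_k$ implies $4^{-k}\lesssim(D/m)^\gamma$.

**Step 3: separation.** Let $S=A_\theta\cap\{Z_\theta=1\}$. Then $P_0(S)=a/2$, while $R(S)\ge a(1+\tau)/2$ for every $R\ge aP_\theta$. Hence
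$$\Delta_0(P_0,P_\theta)\ge\frac a4\big(\sqrt{1+\tau}-1\big)^2\ge\frac{a\tau^2}{25}.$$
So $\Theta_1$ is disjoint from $B_0(\theta_0,c\delta_n)$ for small $c$.

**Step 4: indistinguishability.** The distribution $dR_\theta=(1+\tau Z_\theta)\,dP_0$ satisfies $R_\theta\ge aP_\theta$. Let $\overline R$ be the uniform mixture of $R_\theta^{\otimes n}$ over $\Theta_1$. By independence of the signs and the choice of $J$,
$$\chi^2(\overline R\,\|\,P_0^{\otimes n})=\frac{(1+\tau^2)^n-1}{|\Theta_1|}\le1.$$
Thus $\mathsf{TV}(\overline R,P_0^{\otimes n})\le1/2$. An ARCS meets $\Theta_1$ with probability at least $1-\alpha$ under $\overline R$, and hence with probability at least $1/2-\alpha$ under $P_0^{\otimes n}$. ∎

## B Proofs in Section 4

### B.1 Proof of Lemma 1

Let $p,\tilde p,r$ be the densities of $P_\theta,\widetilde P,R$. Define
$$u=p\wedge4\tilde p,\qquad\tau=\int(p-u),\qquad w=\kappa(p-u)/r,$$
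with $w=0$ where $r=0$. Since $r\ge ap$, we have $w\le1/4$. On $\{p>4\tilde p\}$ we have $p\le4(\sqrt p-\sqrt{\tilde p})^2$, so $\tau\le8\eta$.

**Step 1: an ideal script.** Let $\Lambda_x$ be the law of an instruction that is "copy" with probability $w(x)$, a point with subprobability density $\kappa u$, and "skip" otherwise. If $X\sim R$ and the instruction is drawn from $\Lambda_X$, the point written has subprobability density $wr+\kappa u=\kappa p$.

A script drawn from $\bigotimes_i\Lambda_{X_i}$ therefore writes a ${\rm Binomial}(N,\kappa)$ number of i.i.d. points from $P_\theta$. By Chebyshev's inequality, this number is below $m$ with probability at most $1/16$.

Call a script *successful* if its output $P'$ has $h^2(P',P_\theta)\le16\eta_m$. By Markov's inequality, the ideal script succeeds with probability at least $7/8$.

**Step 2: its relative entropy.** Let $\mathsf d(x,y)=x\log(x/y)-x+y$, which is at most $(x-y)^2/y$. Then
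$${\rm KL}(\Lambda_x\|\Lambda)=\mathsf d(w(x),\kappa\eta)+\kappa\int\mathsf d(u,\tilde p)+\mathsf d\big(1-w(x)-\kappa+\kappa\tau,\ 1-\kappa-\kappa\eta\big).$$
We average over $x\sim R$, using $Rw=\kappa\tau$.

- Since $w\le1$, the first term contributes at most $\kappa\tau\log\frac1{\kappa\eta}+\kappa\eta$.
- Since $u\le4\tilde p$, the second term is at most $9\kappa\int(\sqrt u-\sqrt{\tilde p})^2\le18\kappa\eta$.
- In the third term, both arguments lie in $[1/2,1]$. It is at most twice their absolute difference, so it contributes at most $2(2\kappa\tau+\kappa\eta)\le34\kappa\eta$.

Summing over the $N$ positions gives
$$\mathbb E\,{\rm KL}\Big(\bigotimes_i\Lambda_{X_i}\,\Big\|\,\Lambda^{\otimes N}\Big)\le K.$$

**Step 3: change of measure.** Given the block, let $g$ and $q$ be the success probabilities of the ideal script and of a script from $\Lambda^{\otimes N}$. Apply Markov's inequality twice. With probability at least $1/2$, the block satisfies $g\ge1/2$ and the relative entropy above is at most $4K$.

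For such a block, the data processing inequality gives $4K\ge g\log(1/q)-\log2$. Hence $q\ge e^{-8K}/4\ge1/M$. One of the $M$ scripts therefore succeeds with overall probability at least $(1-e^{-1})/2>1/4$. ∎

### B.2 Proof of Proposition 1

Let $J=\lceil\log_2m\rceil$ and $\bar\eta_j=1\wedge16\eta_{2^j}$. Start with a list $\mathcal L_0$ consisting of one arbitrary distribution. It is within squared distance $\bar\eta_0=1$ of $P_\theta$.

At stage $j=1,\dots,J$, take
$$T_j=\big\lceil4\big(J-j+\log(4/\alpha)\big)\big\rceil$$
fresh blocks. On each block, apply the refinement step to every member of $\mathcal L_{j-1}$, with sample size $2^j$ and $\eta=\bar\eta_{j-1}$. Let $\mathcal L_j$ collect all outputs, and set $\mathcal L=\mathcal L_J$.

Suppose $\mathcal L_{j-1}$ has a member within squared distance $\bar\eta_{j-1}$ of $P_\theta$. By Lemma 1, $\mathcal L_j$ has a member within $\bar\eta_j$, except with probability
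$$(3/4)^{T_j}\le e^{-(J-j)}\alpha/4.$$
These probabilities sum to less than $\alpha/2$, and $\bar\eta_J\le16\eta_m$. The number of observations used is at most $C\sum_jT_j2^j\lesssim m$.

It remains to bound the size of the list. We have $\varphi(1\wedge16x)\le16\varphi(x)$, and $\varphi(\eta_k)$ is nonincreasing in $k$. Therefore
$$\log|\mathcal L|\lesssim\sum_{j=1}^J\Big(\log(5T_j)+2^j\varphi(\eta_{2^{j-1}})\Big)\lesssim J^2+E_m\lesssim E_m,$$
where we used $2^{J-1}<m$ and (10). ∎

### B.3 Proof of Lemma 2

Take densities with respect to $P+P_0$, chosen so that $p+p_0=1$ everywhere. Put $f=ap$, $f_0=(1-\epsilon)p_0$ and $\Delta=\Delta_\epsilon(P_0,P)$. If $\int f\vee f_0\le1$, the two neighborhoods intersect. Then $\Delta=0$, and we take $\psi=0$.

Otherwise, by continuity, there are smallest constants $c_1,c_2\in[0,1)$ for which
$$g=f\vee c_1f_0,\qquad g_0=f_0\vee c_2f\tag{11}$$
are probability densities. This is Huber's least favorable pair. Its members belong to the two neighborhoods, so $h^2(g,g_0)\ge\Delta$. Define
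$$\psi=\frac{\sqrt g-\sqrt{g_0}}{\sqrt g+\sqrt{g_0}},\qquad\chi=2\psi+\psi^2.$$
Because $\mathcal X$ is standard Borel, $\psi$ can be chosen jointly measurable in $(P_0,P,x)$.

**Step 1: distributions in the neighborhood.** We have $c_2g\le g_0$ everywhere, with equality on $\{g_0>f_0\}$. Thus $g_0-f_0$, which has mass $\epsilon$, is supported where $\psi$ is maximal. Also, $\chi$ is increasing in $\psi$. Hence every $R'\in\mathcal H(P_0,\epsilon)$ satisfies
$$R'\chi\le\int g_0\chi=\int\frac{4gg_0}{(\sqrt g+\sqrt{g_0})^2}-1\le\int\sqrt{gg_0}-1\le-\Delta.$$

**Step 2: perturbation.** For arbitrary $R$, write $\sqrt{r'}=\sqrt r+\xi$, so that $\int\xi^2=2h^2(R,R')$. Since $|\chi|\le3|\psi|$ and $\chi\ge-1$,
$$R\chi\le R'\chi+6\int|\psi\xi|\sqrt r+\int\xi^2\le-\Delta+\tfrac12R\psi^2+19\int\xi^2.$$
Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain
$$Re^{\psi/4}\le1+\tfrac18R\big(2\psi+\tfrac12\psi^2\big)\le1-\tfrac18\Delta+5h^2(R,R').$$
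Taking the infimum over $R'$ proves the first bound. The second follows by exchanging the two neighborhoods, which changes $\psi$ to $-\psi$. ∎

## C Proofs in Section 5

We use the following result of Devroye and Lugosi (2001, Chapters 4 and 6). If the sets $\{p_\theta>p_{\theta'}\}$ have VC dimension $V$, the minimum distance estimator has expected total variation error at most $C\sqrt{V/m}$, uniformly over the model. Thus
$$\eta_m=1\wedge C\sqrt{V/m}\tag{12}$$
is a learning curve. In the corollaries, we may assume $b+\log(1-\epsilon)\ge b/2$. Note also that $e^{-\lambda}/9\le\epsilon+1/(9n)$.

### C.1 Proof of Lemma 3

(i) In the notation of (11), either $\Delta_\epsilon=0$, or $\Delta_\epsilon\le\mathsf{TV}(g,g_0)=\int f\vee f_0-1$. Hence
$$\Delta_\epsilon(P_{\theta_0},P_\theta)\le\Big(\int\big(ap_\theta-(1-\epsilon)p_{\theta_0}\big)_+-\epsilon\Big)_+.\tag{13}$$
The integral is at most $\pi_\theta(b+\log(1-\epsilon))$. If instead $aP_\theta\le P_{\theta_0}$, then $P_{\theta_0}$ belongs to both neighborhoods.

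(ii) For $R\in\mathcal H(P_\theta,\epsilon_{\max})$ and $R_0\in\mathcal H(P_{\theta_0},\epsilon)$,
$$\sqrt{aP_\theta(S)}\le\sqrt{R(S)}\le\sqrt{P_{\theta_0}(S)+\epsilon}+\sqrt2\,h(R,R_0).$$
The first claim follows because $\sqrt\epsilon+\sqrt{2s}\le\sqrt{3(\epsilon+s)}$. For the second, take $S=\{L_\theta>b+\zeta\}$, and use $P_{\theta_0}(S)\le ae^{-\zeta}P_\theta(S)$ and $1-e^{-\zeta/2}\ge\zeta/3$. ∎

### C.2 Proof of Corollary 1

Write $P_t$ for $P_{\theta_0+t}$, let $\dot l$ be the score, and put $S_t=\{L_{\theta_0+t}>b/2\}$. Differentiability in quadratic mean gives
$$(1-e^{-b/4})^2P_t(S_t)\le\int_{S_t}(\sqrt{p_t}-\sqrt{p_0})^2\le\frac{t^2}2\int_{S_t}\dot l^2\,dP_0+o(t^2).$$
In particular, $P_0(S_t)\le P_t(S_t)\to0$. The last integral therefore tends to zero, and $P_t(S_t)=o(t^2)$.

By Lemma 3(i), for every fixed $M$, the point $\theta_0+M\sqrt{\epsilon+1/n}$ eventually belongs to $B_\epsilon(\theta_0,1/(9n))$. Now apply (5). ∎

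### C.3 Proof of Corollary 2

The sets $\{p_\theta>p_{\theta'}\}$ are halfspaces in $T$, so $\delta_n\to0$ by (12).

Suppose $\mathcal K+\mathbb Ru=\mathcal K$. Let $\theta$ be a limit point of elements of $B_\epsilon(\theta_0,C\delta_n)$ as $\epsilon+1/n\to0$. By (8) and continuity in total variation, $aP_\theta\le P_{\theta_0}$. So $x\mapsto(\theta-\theta_0)^\top x$ is bounded above on $\mathcal K$, which forces $u^\top(\theta-\theta_0)=0$. Compactness and (5) give $r_\alpha\to0$.

Otherwise, some closed halfspace containing $\mathcal K$ has an outer normal $v$ with $u^\top v\ne0$. Since $v^\top T$ is bounded above, $aP_{\theta_0+tv}\le P_{\theta_0}$ for some small fixed $t>0$. Lemma 3(i) and (5) give $r_\alpha\ge t|u^\top v|$. ∎

### C.4 Proof of Corollary 3

For $m>d+1$, least squares satisfies
$$\mathbb E\|\widehat\beta-\beta\|^2/\sigma^2=\frac d{m-d-1},\qquad\mathbb E(\widehat\sigma^2/\sigma^2-1)^2=\frac2{m-d}.$$
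The squared Hellinger risk is at most a constant times their sum. Hence $\eta_m=1\wedge(Cd/m)$ is a learning curve, and $\epsilon+\delta_n\le e^{-(1-o(1))\lambda}$.

Normalize so that $\beta_0=0$ and $\sigma_0=1$, and put $\rho=\|\beta\|$. Under $P_{\beta,\sigma}$,
$$L=-\log\sigma+\tfrac12\big((\rho U+\sigma Z)^2-Z^2\big),$$
with $U,Z$ independent standard normal variables. The quadratic form in parentheses has trace $\rho^2+\sigma^2-1$ and determinant $-\rho^2$. Its eigenvalues can be written as $\mu\ge0$ and $v^2-1$, with $v\in(0,1]$. They satisfy
$$\rho^2=\mu(1-v^2),\qquad\sigma^2=(1+\mu)v^2,$$
and every such pair $(\mu,v)$ occurs. Diagonalizing gives independent standard normal variables $G_1,G_2$ with
$$\tfrac\mu2(G_1^2-1)-\tfrac12G_2^2-\log v\ \le\ L\ \le\ \tfrac\mu2G_1^2-\log v.\tag{14}$$

**Upper bounds.** Apply (8) with $\zeta=1/\lambda$, and use $\mathbb P(G_2^2\le2\zeta)\gtrsim\sqrt\zeta$. By (14), uniformly over $B_\epsilon(\theta_0,C\delta_n)$,
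$$\mathbb P\big(\tfrac\mu2(G_1^2-1)>\log(v/a)+2\zeta\big)\le e^{-(1-o(1))\lambda}.$$
The Gaussian tail then forces $(1-o(1))\mu\lambda\le\log(v/a)+2\zeta$. Multiplying by $1-v^2$ gives $\rho^2\lambda\le A_*+o(1)$. If $\sigma=1$, then $\rho=\mu/\sqrt{1+\mu}\le(b+o(1))/\lambda$.

**Lower bounds.** We have $\mathbb P(G_1^2/2>\lambda+3)\le e^{-\lambda}/9$. For unknown $\sigma$, let $v$ attain $A_*$ and take
$$\mu=\frac{\log(v/a)+\log(1-\epsilon)}{\lambda+3}.$$
By (14) and Lemma 3(i), this parameter belongs to $B_\epsilon(\theta_0,1/(9n))$, and $\rho^2\sim A_*/\lambda$.

For known $\sigma=1$, we have $L\le\mu G_1^2/2$. The choice $\mu=(b+\log(1-\epsilon))/(\lambda+3)$ lies in the same ball and gives $\rho\sim b/\lambda$.

**Unknown design covariance.** Give the first covariate variance $a$, and take $\sigma^2=a$ and $\beta=\rho e_1$. The first covariate and the response then have covariance
$$a\begin{pmatrix}1&\rho\\\rho&1+\rho^2\end{pmatrix}.$$
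This matrix has determinant $a^2$, and it is at most $I_2$ for a small constant $\rho>0$. The likelihood ratio is therefore at most $1/a$, and Lemma 3(i) applies. ∎

### C.5 Proof of Corollary 4

The sets $\{p_\theta>p_{\theta'}\}$ are halfspaces. By (12) and (4), $\epsilon+\delta_n\lesssim e^{-\lambda/5}$.

By invariance, take $\theta_0=0$ and $\theta=\rho e_1$. Under $P_\theta$, write $X=\theta+\sqrt{\nu/W}\,Z$, with $W\sim\chi^2_\nu$ and $Z\sim N(0,I_d)$ independent. Then
$$L_\theta=\frac{d+\nu}2\log\Big(1+\frac{2\rho Z_1\sqrt{W/\nu}+\rho^2W/\nu}{W+\|Z\|^2}\Big).$$

**Upper bound.** Let $x=\lambda/20$, and consider the event
$$W\in[x,2x],\qquad Z_1\in[\sqrt x,\sqrt{2x}],\qquad\sum_{j\ge2}Z_j^2\le2d.$$
For large $\lambda$, its probability is at least $e^{-\lambda/10}$. On this event,
$$L_\theta\ge\frac d2\log\Big(1+\frac{c\rho(d\wedge\lambda)}d\Big).$$
If $\theta\in B_\epsilon(0,C\delta_n)$, then (8) gives $\pi_\theta(b+1)\le Ce^{-\lambda/5}<e^{-\lambda/10}$. The right side of the last display is therefore at most $b+1$. This yields $\rho\lesssim1/(d\wedge\lambda)$.

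**Lower bound.** Let $H=d(W+Z_1^2)/(W+\|Z\|^2)$, so that $H\le d$. For $\rho\le1$, we have $L_\theta\le C\rho H$. If $d\ge2$ and $0<y<d$, Chernoff's bound gives
$$\mathbb P(H>y)\le\mathbb P\Big(W+Z_1^2>\frac yd\sum_{j\ge2}Z_j^2\Big)\le2^{\frac{\nu+1}2}\Big(1+\frac y{2d}\Big)^{-\frac{d-1}2}\le2^{\frac{\nu+1}2}e^{-y/16}.$$
So for every $d\ge1$, the choice $y=d\wedge C\lambda$ gives $\mathbb P(H>y)\le e^{-\lambda}/9$. With $\rho=c/y$, we obtain $\pi_\theta(b/2)\le e^{-\lambda}/9$. Lemma 3(i) and (5) finish the proof. ∎

### C.6 Proof of Corollary 5

Take $\theta_0=0$ and write $\overline F=1-F$. For small $q$, the solution of $\overline F_0(t)=q$ satisfies $t^\beta\asymp\log(1/q)$.

**Upper bound.** Discarding coordinates, we may assume $d\le\sqrt n$. This does not change the order of the claimed rate. Kim and Samworth (2016) show that the univariate log-concave maximum likelihood estimator has squared Hellinger risk at most $Cm^{-4/5}$, uniformly over log-concave densities. Applying it to each coordinate gives $\eta_m=1\wedge Cdm^{-4/5}$, and hence $\delta_n\lesssim n^{-1/4}$.

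Let $(\theta,F)$ lie in the ball $B_\epsilon$ around the truth with $s=C\delta_n$, and write $P=P_{\theta,F}$ and $P_0=P_{0,F_0}$. By (8), every event $S$ satisfies
$$aP(S)\le2P_0(S)+6(\epsilon+s).\tag{15}$$
Put $q=48(\epsilon+s+1/d)/a$, and define $t$ by $\overline F_0(t)=q$. Choose signs $\sigma_j$ with $\sigma_j\theta_j=|\theta_j|$, and let
$$U(x)=\#\{j:-\sigma_jx_j>t\}.$$
By Chebyshev's inequality, $P_0(U<qd/2)\le4/(qd)\le a/12$. Then (15) gives $P(U<qd/2)\le1/2$. Consequently,
$$\frac{qd}4\le PU=\sum_j\overline F(t+|\theta_j|)\le d\,\overline F(t).$$

Now apply (15) to $S=\{\sigma_1x_1>t+|\theta_1|\}$, which has $P(S)=\overline F(t)\ge q/4$. This gives $\overline F_0(t+|\theta_1|)\ge aq/16$. On the other hand, convexity of $x^\beta$ gives $\overline F_0(t+\rho)\le q\exp(-\beta t^{\beta-1}\rho)$ for $\rho\ge0$. Hence $|\theta_1|\lesssim t^{1-\beta}$, which has the claimed order.

**Lower bound.** Return to the original $d$. Put $q=c(\epsilon+1/n+1/d)$ and define $t$ by $\overline F_0(t)=q$. Take $\theta=\rho e_1$ with $\rho=c't^{1-\beta}$. For small $c'$,
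$$|x+\rho|^\beta-|x|^\beta\le b/4\quad\text{for all }x\le t.$$
Choose $c$ sufficiently small, and consider two cases.

- If $1/d\le\epsilon+1/n$, take $F=F_0$. Then $\pi(b/2)\le q\le e^{-\lambda}/9$.
- Otherwise, let $F$ be $F_0$ conditioned on $[-t,t]$, which is symmetric and log-concave. Then $L\le b/4-d\log(1-2q)\le b/2$ almost surely.

In both cases, Lemma 3(i) and (5) give $r_\alpha\ge\rho$. ∎

## D Proofs in Section 6

### D.1 Proof of Proposition 2

Let $R=P_{\epsilon,\theta_0,Q}$ and $\tau=\mathsf{TV}(P_{\widehat\theta},P_{\theta_0})$. By the VC inequality, with probability at least $1-\alpha$, we have $|P_n(S)-R(S)|\le v_n$ for every set $S$ in the class. On this event, $R\ge aP_{\theta_0}$ implies $\theta_0\in\widehat{\rm CS}{}'$.

On the same event, every $\theta\in\widehat{\rm CS}{}'$ satisfies
$$\int(ap_\theta-p_{\widehat\theta})_+=aP_\theta(S_\theta)-P_{\widehat\theta}(S_\theta)\le R(S_\theta)-P_{\widehat\theta}(S_\theta)+2v_n\le\epsilon+\tau+2v_n.$$
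Hence $\int(ap_\theta-p_{\theta_0})_+\le\epsilon+2\tau+2v_n$. The inclusion follows from (13), applied at contamination level zero. ∎
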